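\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{obe}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf A sharp complexity barrier for duality principles in non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article bounds the compression that a tractable duality principle can certify in three-dimensional elasticity. We fix a homogeneous material with a single non-degenerate energy well and positive Lam\'e constants, such as the St Venant--Kirchhoff material under the constraint $|u_{i,j}|<1/8$. The body is a union of cubes of an $L\times L\times L$ grid, clamped at its base.

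The uniform compression up to which the homogeneous equilibrium is a global minimizer can be approximated in polynomial time within a factor $O(L^2)$. We prove that the factor $L^{2-\eta}$ is NP-hard for every $\eta>0$, and that no efficiently verifiable certificates achieve it unless $\mathrm{NP}=\mathrm{coNP}$. We also prove, with no complexity assumption, that semidefinite duals of polynomial size miss the least energy by a factor $L^{2-\eta}$ for suitable bodies and small body forces.
\end{abstract}

\section{Introduction}

We begin with the primal problem. A body occupies a bounded connected open set $\Omega\subset\R^3$ with boundary $\Gamma=\Gamma_0\cup\Gamma_1$ and outward normal $\mathbf n$. It is clamped on $\Gamma_0$ and carries dead loads $f$ in $\Omega$ and $\hat f$ on $\Gamma_1$. Its energy on
$U=\{u\in H^1(\Omega;\R^3): u=0\text{ on }\Gamma_0\}$ is
\begin{equation}\label{J}
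J(u)=\int_\Omega W(I+\nabla u)\,dx-\int_\Omega f\cdot u\,dx-\int_{\Gamma_1}\hat f\cdot u\,d\Gamma .
\end{equation}
Write $E(F)=\frac12(F^TF-I)$. The Borel function $W:\R^{3\times3}\to[0,\infty]$ is fixed throughout, and we assume the following.
\begin{itemize}
\item[(W1)] There is $c>0$ such that $W(F)\ge c\dist^2(F,SO(3))$ for all $F$.
\item[(W2)] Near $F=I$ we have $W(F)=\hat W(E(F))$, where $\hat W$ is of class $C^3$ and
$\hat W(E)=\mu|E|^2+\frac\lambda2(\tr E)^2+O(|E|^3)$ with $\lambda,\mu>0$.
\end{itemize}
The main example is the St Venant--Kirchhoff energy $\mu|E|^2+\frac\lambda2(\tr E)^2$, set equal to $+\infty$ unless $|u_{i,j}|<1/8$ for all $i,j$. This is the gradient constraint of \cite{Bot}. It may be weakened to $\det F>0$, or strengthened by any pointwise constraint that holds near $F=I$. Another example is the polyconvex energy
$\frac\mu2(|F|^2-3)-\mu\log\det F+\frac\lambda2(\det F-1)^2$ on $\{\det F>0\}$.

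A \emph{grid body of resolution $L$} is the interior of the union of a face-connected family of cubes of the lattice $h\mathbb Z^3$ contained in $[0,Lh]^3$. We call these cubes \emph{cells}. The clamped part is $\Gamma_0=\Gamma\cap\{x_3=0\}$, assumed non-empty. The mesh size $h$ only sets the unit of length, and an algorithm receives the body as an array of $L^3$ bits.

We compress the body in the simplest way. Put
$$u_\eps(x)=-\eps x_3e_3,\qquad F_\eps=I+\nabla u_\eps .$$
The stress of this state is
\begin{equation}\label{stress}
\sigma_\eps=D\hat W(E(F_\eps))=-\eps\,\mathrm{diag}(\lambda,\lambda,\lambda+2\mu)+O(\eps^2).
\end{equation}
Thus $u_\eps$ is an equilibrium for the loads $f=0$ and $\hat f=F_\eps\sigma_\eps\mathbf n$. Denote the corresponding functional \eqref{J} by $J_\eps$. With a small constant $\eps_0=\eps_0(W)$, fixed in Lemma \ref{excess}, the \emph{critical compression} of the body is
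$$\eps^*=\sup\{\bar\eps\in(0,\eps_0]\;:\;u_\eps\text{ minimizes }J_\eps\text{ on }U\text{ for all }0<\eps\le\bar\eps\}.$$

A duality principle proves that an equilibrium is a minimizer by exhibiting a dual point with the same value. We ask what fraction of $\eps^*$ can be reached in this way on all bodies, if dual points must be verifiable in polynomial time. Section 2 shows that the fraction $cL^{-2}$ can be reached, and that $L^{-2+\eta}$ cannot unless $\mathrm{NP}=\mathrm{coNP}$. Section 3 gives an unconditional lower bound on the duality gap of semidefinite duals of polynomial size.

\begin{obe}
We comment on earlier work. The complementary energy principle of Gao and Strang \cite{GS} certifies equilibria whose stress is positive semidefinite. Botelho \cite{Bot} proposed a concave dual, intended for computation, which admits some compressive stress under the constraint $|u_{i,j}|<1/8$. Our question is how far such an extension can go. We do not use the theorem of \cite{Bot}, whose bounds on the stress do not involve the shape of the body. Bounds of that kind cannot by themselves imply minimality, as Euler's column or Theorem \ref{main}(b) shows.

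Uniqueness at small strain, with a threshold depending on the body, is due to John \cite{John} and to Spector and Spector \cite{SS}. The link between buckling loads and Korn's constant is developed in \cite{GT}, and optimal constants in the Korn and rigidity estimates are studied in \cite{LM}. Gaps for particular convex relaxations are exhibited in \cite{FT,KR}. A convergent hierarchy of semidefinite relaxations for energies convex in $F^TF$ is given in \cite{HKKS}. The unconstrained St Venant--Kirchhoff energy considered there vanishes on reflections, so it violates (W1), and its relaxation is convex \cite{LDR}.

Hardness is known for ideal linkages \cite{Saxe,Abel}, and for testing the convexity of a polynomial in a growing number of variables \cite{AOPT}. Our graphs with labels $1$ and $2$ are modelled on those of Saxe \cite{Saxe}, and our joints are pairs of classical two-bar snap-through trusses. We know of no earlier hardness theorem or semidefinite size bound for a fixed homogeneous elastic material, nor of an earlier determination of the approximation threshold. The two substantial tools that we quote are the rigidity estimate of \cite{FJM} and the lower bound of \cite{LRS}.
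\end{obe}

\section{The main lower bound}

We first fix some notation. The letters $c,C$ denote positive constants depending at most on $W$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. Define
$$D(w)=\|\dist(I+\nabla w,SO(3))\|_2,\qquad
\kappa=\inf_{w\in U\setminus\{0\}}\frac{D(w)^2}{\|\nabla w\|_2^2}\le1 .$$
Write $q\sim q'$ if two cells share a face, and call a cell clamped if it has a face in $\Gamma_0$. Let
\begin{equation}\label{Lam}
\Lambda=\min_{(\phi_q)\ne0}\frac{\sum_{q\sim q'}(\phi_q-\phi_{q'})^2+\sum_{q\text{ clamped}}\phi_q^2}{\sum_q\phi_q^2}.
\end{equation}
Summation along paths and the choice $\phi_q=1$ give $L^{-6}\le\Lambda\le1$. The numbers $\eps^*,\kappa,\Lambda$ do not depend on $h$.

We use the rigidity estimate \cite[Theorem 3.1]{FJM}. For each bounded Lipschitz domain $T\subset\R^3$ there is a constant $C_T$, invariant under dilations, such that every $y\in H^1(T;\R^3)$ admits $R\in SO(3)$ with
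\begin{equation}\label{FJM}
\|\nabla y-R\|_{L^2(T)}^2\le C_T\|\dist(\nabla y,SO(3))\|_{L^2(T)}^2 .
\end{equation}
We need it only for rows of one, two or three cubes.

A \emph{clause} in $n$ Boolean variables is the disjunction of any of the $8n^3$ ordered triples of literals. A \emph{formula} is a non-empty list of clauses, and it is satisfiable if some assignment makes all of them true. Our main result is as follows.

\begin{thm}\label{main}
Let $W$ satisfy {\rm(W1)} and {\rm(W2)}. Every grid body of resolution $L$ satisfies
\begin{equation}\label{sandwich}
c\Lambda\le\eps^*\le CL^2\Lambda,\qquad c\Lambda\le\kappa\le CL^2\Lambda .
\end{equation}
Moreover, for each fixed $\eta\in(0,1)$ and $L_0$, a polynomial-time algorithm converts any formula $\Phi$ into a grid body with Lipschitz boundary and resolution $L\ge L_0$ which has the following properties.
\begin{itemize}
\item[(a)] If $\Phi$ is unsatisfiable, then $\kappa,\eps^*\ge L^{-1-\eta}$, and $u_\eps$ is the unique minimizer of $J_\eps$ for $0<\eps\le L^{-1-\eta}$.
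\item[(b)] If $\Phi$ is satisfiable, then $\kappa,\eps^*\le L^{-3+\eta}$, and for $L^{-3+\eta}\le\eps\le\eps_0$,
$$\inf_UJ_\eps\le(1+L^{-\eta}\eps^{-1})J_\eps(u_\eps)<J_\eps(u_\eps)<0 .$$
\item[(c)] In both cases $u_\eps$ is a strict local minimizer of $J_\eps$ in the $L^2$ topology for $0<\eps\le L^{-1-\eta}$.
\end{itemize}
\end{thm}

By (c), the difficulty appears far below the buckling load. We say that a number $a$ approximates $X>0$ within a factor $M$ if $a\le X\le Ma$. A \emph{certification scheme} is a polynomial-time algorithm which reads a grid body, a rational $\eps\in(0,\eps_0]$ and a certificate of polynomial length, and accepts only if $u_\eps$ minimizes $J_\eps$. Any duality principle, concave or not, whose points have polynomial length and whose feasibility and optimality conditions can be checked in polynomial time gives such a scheme. No restriction is put on the time needed to find the dual point.

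\begin{cor}\label{cor}
Let $W$ satisfy {\rm(W1)} and {\rm(W2)}, and let $\eta\in(0,1)$.
\begin{enumerate}
\item Both $\eps^*$ and $\kappa$ can be approximated in polynomial time within a factor $CL^2$. Approximating either of them within a factor $L^{2-\eta}$ is NP-hard.
\item Some certification scheme has a certificate whenever $\eps\le cL^{-2}\eps^*$. If some scheme has a certificate whenever $\eps\le L^{-2+\eta}\eps^*$, then $\mathrm{NP}=\mathrm{coNP}$.
\item Given a body and $\eps$, approximating $|\inf_UJ_\eps|$ within a factor $L^{3-\eta}$ is NP-hard.
\end{enumerate}
\end{cor}

\subsection{The energy estimates}

\begin{lem}\label{excess}
There are $\eps_0,r_0>0$, depending only on $W$, such that for $0<\eps\le\eps_0$ and $w\in U$,
\begin{align}
J_\eps(u_\eps+w)-J_\eps(u_\eps)&\ge cD(w)^2-C\eps\|\nabla w\|_2^2,\label{low}\\
J_\eps(u_\eps+w)-J_\eps(u_\eps)&\le CD(w)^2-c\eps\|\nabla w\|_2^2\quad\text{if }\|\nabla w\|_\infty\le r_0.\label{up}
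\end{align}
Also, $c\eps^2|\Omega|\le-J_\eps(u_\eps)\le C\eps^2|\Omega|$.
\end{lem}

\begin{proof}
By the divergence theorem on each cell, the work of the load on $u\in U$ is $\int_\Omega F_\eps\sigma_\eps:\nabla u\,dx$. Hence
$J_\eps(u_\eps)=-|\Omega|\big(\frac12(\lambda+2\mu)\eps^2+O(\eps^3)\big)$, and the left side of \eqref{low} equals $\int_\Omega G(\nabla w)\,dx$, where
$$G(\xi)=W(F_\eps+\xi)-W(F_\eps)-F_\eps\sigma_\eps:\xi .$$
Let $|\xi|\le r_0$, and put $E_\eps=E(F_\eps)$ and
$Z=E(F_\eps+\xi)-E_\eps=E(I+\xi)+O(\eps|\xi|)$. Then
$$G(\xi)=\big[\hat W(E_\eps+Z)-\hat W(E_\eps)-\sigma_\eps:Z\big]+\tfrac12\sigma_\eps:\xi^T\xi .$$
For small $r_0$ and $\eps_0$ the bracket is comparable to $|Z|^2$, and $|E(I+\xi)|$ is comparable to $\dist(I+\xi,SO(3))$. By \eqref{stress}, the last term lies between $-C\eps|\xi|^2$ and $-c\eps|\xi|^2$. This proves both estimates pointwise for $|\xi|\le r_0$.

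For $|\xi|>r_0$, (W1) gives $G(\xi)\ge c\dist^2(I+\xi,SO(3))-C\eps^2-C\eps|\xi|$, and $\eps^2+\eps|\xi|\le C\eps|\xi|^2$. So \eqref{low} holds in general.
\end{proof}

\begin{proof}[Proof of \eqref{sandwich}]
Take $h=1$. For $w\in U$, apply \eqref{FJM} to $y=x+w$ on each cell $q$ to obtain a rotation $R_q$. Let $D_q^2=\int_q\dist^2(\nabla y,SO(3))\,dx$. If $q\sim q'$, then \eqref{FJM} on $q\cup q'$ gives $|R_q-R_{q'}|^2\le C(D_q^2+D_{q'}^2)$. If $q$ is clamped, the Poincar\'e and trace inequalities give $|R_qe_i-e_i|\le CD_q$ for $i=1,2$, and so $|R_q-I|\le CD_q$. Applying \eqref{Lam} to the entries of $R_q-I$, we find
$$\|\nabla w\|_2^2\le CD(w)^2+2\sum_q|R_q-I|^2\le C\Lambda^{-1}D(w)^2 .$$
Thus $\kappa\ge c\Lambda$, and \eqref{low} gives $\eps^*\ge c\kappa$.

For the upper bounds we may assume that $L^2\Lambda$ is less than a small absolute constant, since they are trivial otherwise. Let $(\phi_q)$ attain \eqref{Lam}, with $\sum\phi_q^2=1$. For a vertex $p$ of a cell $q$, consider the cells which can be reached from $q$ through shared faces using only cells that contain $p$. Assign to $(q,p)$ the value $0$ if one of these cells is clamped, and the mean of their values otherwise. Let $\phi$ be the trilinear interpolant of these values on each cell.

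The function $\phi$ is continuous across shared faces and vanishes on $\Gamma_0$. The squared difference between $\phi_q$ and the value at $(q,p)$ is at most $C$ times the sum of those terms in the numerator of \eqref{Lam} which involve cells containing $p$. Therefore
$$\|\nabla\phi\|_2^2+\sum_q\|\phi-\phi_q\|_{L^2(q)}^2\le C\Lambda ,$$
and in particular $\|\phi\|_2\ge1/2$. The field $\varphi=\phi\,(e_1\times x)$ belongs to $U$ and has bounded gradient. It satisfies $\|\nabla\varphi\|_2\ge c$ and $\|\nabla\varphi+\nabla\varphi^T\|_2^2\le CL^2\Lambda$. For small $\theta>0$, the field $w=\theta\varphi$ then has $\|\nabla w\|_\infty\le r_0$ and $D(w)^2\le CL^2\Lambda\|\nabla w\|_2^2$. This bounds $\kappa$, and \eqref{up} bounds $\eps^*$.
\end{proof}

\subsection{The discrete problem}

A \emph{system} is a finite connected directed multigraph with a distinguished node $0$, in which each edge has a label $k\in\{1,2\}$. A \emph{solution} assigns an integer $t_v$ to each node so that $t_0=0$ and
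$$t_{v'}-t_v\in\{0,k\}\quad\text{for each edge $(v,v')$ with label $k$}.$$
The zero family is always a solution. We write $\Theta(\zeta)\in\{0,1\}$ for the truth value of a clause $\Theta$ at $\zeta\in\{0,1\}^n$.

\begin{lem}\label{logic}
One can construct, in time polynomial in $n$, a system $S_n$ with $O(n^3)$ edges, a node $m$, and a node $z_\Theta$ for each clause $\Theta$, such that:
\begin{enumerate}
\item every non-zero solution has $t_m=1$ and, for some $\zeta\in\{0,1\}^n$, satisfies $0\le t_{z_\Theta}\le\Theta(\zeta)$ for all $\Theta$;
\item for every $\zeta$ there is a solution with $t_m=1$ and $t_{z_\Theta}=\Theta(\zeta)$ for all $\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the same letter for a node and its value. A \emph{bit} is a node $a$ with an edge $(0,a)$ of label $1$. Between bits, an edge $(a,b)$ of label $1$ expresses $a\le b$.

Given bits $a,b,c$, add three nodes $a',b',p$ and seven edges expressing
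$$-a',\ -b',\ p-b',\ c-p\in\{0,1\},\qquad a-a',\ b-b',\ p-a'\in\{0,2\}.$$
The four conditions without $p$ say that $a'=-a$ and $b'=-b$. If $a=0$, the other three say that $p=0$, and they leave $b$ and $c$ free. If $a=1$, they say that $(p,b,c)$ is $(1,0,1)$ or $(-1,1,0)$. So these edges impose the relation ``if $a=1$ then $b\ne c$'', which we denote by $[a;b,c]$. The new nodes vanish when $a=b=c=0$.

Take a bit $m$ and one bit for each literal. Impose $[m;\ell,\bar\ell]$ for each pair of opposite literals. For each clause $\Theta=\ell_1\vee\ell_2\vee\ell_3$, take new bits $z_\Theta,b_1,b_2,b_3,b_4$ and impose
$$[z_\Theta;b_1,b_4],\qquad[b_4;b_2,b_3],\qquad b_i\le\ell_i\quad(i=1,2,3).$$
Finally, require every other bit to be at most $m$.

If $m=0$, all nodes vanish. If $m=1$, the literal bits encode an arbitrary assignment $\zeta$. For each clause separately, $z_\Theta=0$ is then always possible, and $z_\Theta=1$ is possible exactly when $\Theta(\zeta)=1$.
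\end{proof}

\subsection{The construction of the body}

Fix a system with at least one edge. The body will consist of one thick \emph{part} for each node and four further parts, called \emph{links}, for each edge. Number the parts $b=0,1,\dots$, with node $0$ first. Let $B$ be an even integer which is at least the number of parts and exceeds a large constant depending on $W$. For an integer $\alpha\ge3$, put
$$s=B^{-2},\qquad h=B^{-\alpha},\qquad L=16B/h=16B^{\alpha+1}.$$

Identify the $(x_2,x_3)$-plane with $\mathbb C$ by $z=(x_2-2)+i(x_3-6)$. The four links of an edge $(v,v')$ with label $k$ are indexed by the pairs
$$(a,a')\in\{\tfrac{ks}2+2i,\ \tfrac{ks}2-2i\}\times\{i,-i\}.$$
The link $(a,a')$ has a \emph{hinge} with $v$ at the point $a$ and a hinge with $v'$ at the point $a'$. Note that $1\le|a-a'|\le4$. List every hinge twice. The list has at most $4B$ entries, numbered $j=0,1,\dots$.

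Each part $b\ne0$ contains the rail $[0,16B]\times[2b,2b+1]\times[1,2]$. Part $0$ contains the rail $[0,16B]\times[0,1]\times[0,2]$, whose bottom face is $\Gamma_0$. Define the profile
$$P_b=\big([2b,2b+1]\times[2,3]\big)\cup\big([0,2B]\times[3,9]\big),$$
a rectangle with a leg that stands on rail $b$. Suppose that entry $j$ is a hinge between parts $b$ and $b'$ at the point with coordinates $(a_2,a_3)$. We add
\begin{itemize}
\item the plate $[4j+1,4j+2]\times P_b$ to part $b$;
\item the plate $[4j+2+h,4j+3+h]\times P_{b'}$ to part $b'$;
\item the single cell $p_j+[0,h]^3$ between these plates, where $p_j=(4j+2,a_2,a_3)$.
\end{itemize}
This cell is called a \emph{bridge}. Let $\Omega_b$ be the interior of part $b$, and let $\Omega$ be the interior of the union of all parts and bridges.

Distinct parts are disjoint. The set $\Omega$ is a grid body of resolution $L$, and $|\Omega|\le CB^2$. Near each boundary point, $\Omega$ is formed by unions and intersections from at most one half-space per coordinate direction. It is therefore locally a Lipschitz epigraph in a diagonal direction.

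The next two lemmas show that the displacements of low energy correspond to the solutions of the system.

\begin{lem}\label{soft}
For every solution $t$ there is $w_t\in U$ which equals $st_ve_2$ on $\Omega_v$ for each node $v$ and satisfies
$$\|\nabla w_t\|_\infty\le Cs\le r_0,\qquad D(w_t)^2\le CBs^2h^3 .$$
If $t\ne0$, then $\|\nabla w_t\|_2\ge cs$.
\end{lem}

\begin{proof}
Translate each node $v$ by $st_ve_2$. For a link $(a,a')$ of an edge $(v,v')$, the condition $t_{v'}-t_v\in\{0,k\}$ gives
$$|(a'+st_{v'})-(a+st_v)|=|a'-a| .$$
Hence a rigid motion of the plane takes $a$ to $a+st_v$ and $a'$ to $a'+st_{v'}$. Move the link by it, keeping $x_1$ fixed. Its angle is zero if $t_v=t_{v'}$ and is comparable to $s$ otherwise. The second case occurs for some edge if $t\ne0$.

The motions of the two parts joined by bridge $j$ agree on the line $p_j+\R e_1$. They therefore differ by at most $Csh$ on the bridge. Interpolate between them there, linearly in $x_1$. The resulting displacement has gradient at most $Cs$, and the deformation is rigid outside at most $4B$ cells.
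\end{proof}

\begin{lem}\label{stiff}
There are absolute constants $\alpha_0$ and $C_0$ such that, for $\alpha\ge\alpha_0$, every $w\in U$ satisfies at least one of the following:
\begin{itemize}
\item[(A)] $\|w\|_{H^1(\Omega)}\le B^{C_0}h^{-1/2}D(w)$;
\item[(B)] there is a solution $t\ne0$ with $\|w-st_ve_2\|_{L^2(\Omega_v)}\le s/100$ for every node $v$.
\end{itemize}
\end{lem}

\begin{proof}
Here $X\lesssim Y$ means $X\le B^CY$ for an absolute constant $C$, independent of $\alpha$. Put $y=x+w$, $D=D(w)$ and $d=h^{-1/2}D$.

\emph{Step 1: the parts are nearly rigid.}
Each part is a union of at most $CB^2$ translates of the unit cube, any two of which are joined by a chain in which consecutive cubes overlap in volume at least $1/2$. On each cube, \eqref{FJM} and the Poincar\'e and Sobolev inequalities put $y$ within $CD$ of a rigid motion, in $H^1$ and in $L^6$. Comparing these motions on the overlaps, we obtain rigid motions $g_b$, with rotations $R_b$, such that
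\begin{equation}\label{parts}
\|y-g_b\|_{H^1(\Omega_b)}+\|y-g_b\|_{L^6(\Omega_b)}\lesssim D .
\end{equation}
By the trace inequality on $\Gamma_0$ we may take $g_0=\mathrm{id}$. Define
$$\rho=\max_b|R_b-I|,\qquad\delta=\max_j|g_b(p_j)-g_{b'}(p_j)|,$$
where $b,b'$ are the parts joined by bridge $j$.

\emph{Step 2: the bridges act as pins.}
Let $T$ be the row of three cells formed by bridge $j$ and its neighbours $q$ in part $b$ and $q'$ in part $b'$. Let $R$ be given by \eqref{FJM} on $T$. Comparison with \eqref{parts} on $q$ gives $h^{3/2}|R-R_b|\lesssim D$, so that
\begin{equation}\label{row}
\|\nabla w\|_{L^2(T)}\lesssim D+h^{3/2}\rho .
\end{equation}
Let $\bar w_q$ be the mean of $w$ on $q$. The Poincar\'e and H\"older inequalities give
\begin{align*}
|\bar w_q-\bar w_{q'}|&\le Ch^{-1/2}\|\nabla w\|_{L^2(T)},\\
|\bar w_q-(g_b(p_j)-p_j)|&\le h^{-1/2}\|y-g_b\|_{L^6(q)}+Ch\rho,
\end{align*}
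and the second estimate also holds for $q'$ and $b'$. Hence
\begin{equation}\label{pin}
\delta\lesssim d+h\rho .
\end{equation}
Following bridges from part $0$, we find $|g_b(x)-x|\lesssim\delta+\rho$ on $[0,16B]^3$. Together with \eqref{parts}, \eqref{row} and the Poincar\'e inequality on each $T$, this gives
\begin{equation}\label{H1}
\|w\|_{H^1(\Omega)}\lesssim d+\rho .
\end{equation}

\emph{Step 3: the motions are nearly planar.}
The two points $p_j$ belonging to a hinge differ by a multiple of $e_1$ of length at least $4$. Thus $|R_be_1-R_{b'}e_1|\le\delta$ for hinged parts, and by connectedness $|R_be_1-e_1|\lesssim\delta$ for every $b$. So $R_b$ is at distance $\lesssim\delta$ from a rotation about $e_1$.

It follows that the first component of $g_b(x)-x$ has oscillation $\lesssim\delta$ on $[0,16B]^3$. It vanishes for $b=0$, and its values for hinged parts differ by at most $\delta$ at $p_j$. So it is itself $\lesssim\delta$. Consequently there are planar motions
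$$\gamma_b(z)=\omega_bz+\gamma_b(0),\qquad|\omega_b|=1,\qquad\gamma_0=\mathrm{id},$$
such that $|g_b(x_1,z)-(x_1,\gamma_b(z))|\lesssim\delta$ on $[0,16B]^3$. In particular, the planar motions of two hinged parts differ by $\lesssim\delta$ at the hinge point.

\emph{Step 4: each edge has two states.}
In this step assume $\delta\le B^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. Consider an edge $(v,v')$ with label $k$, and put $\gamma=\gamma_v^{-1}\gamma_{v'}$. Let $a'\in\{i,-i\}$ and $z=\gamma(a')$. The two links ending at $a'$ give
$$\big|\,|z-a|^2-|a'-a|^2\big|\lesssim\delta\qquad\text{for }a=\tfrac{ks}2\pm2i .$$
Subtracting the two relations yields $|\mathrm{Im}\,z-\mathrm{Im}\,a'|\lesssim\delta$. Either relation then yields $|\mathrm{Re}\,z\,(\mathrm{Re}\,z-ks)|\lesssim\delta$. One of these two factors has modulus at least $s/2$, and $s=B^{-2}$. So there are $\nu_+,\nu_-\in\{0,k\}$ with
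$$|\gamma(\pm i)-(\pm i+s\nu_\pm)|\lesssim\delta .$$
Since $|\gamma(i)-\gamma(-i)|^2=4$, we have $s^2(\nu_+-\nu_-)^2\lesssim\delta$. By the choice of $C_1$ the two integers have a common value $\nu$. Hence the rotation of $\gamma$ differs from $1$ by $\lesssim\delta$, and $|\gamma(0)-s\nu|\lesssim\delta$. In other words,
$$|\omega_{v'}-\omega_v|\lesssim\delta,\qquad|\gamma_{v'}(0)-\gamma_v(0)-\omega_vs\nu|\lesssim\delta .$$

Summing the first estimate along paths from $0$ gives $|\omega_v-1|\lesssim\delta$. Therefore $|\gamma_{v'}(0)-\gamma_v(0)-s\nu|\lesssim\delta$ on every edge. The signed sum of the numbers $\nu$ around any simple cycle is then an integer of size $\lesssim\delta$, so it vanishes. Thus there is a solution $t$ with $\nu=t_{v'}-t_v$ on every edge. By \eqref{parts},
\begin{equation}\label{near}
\|w-st_ve_2\|_{L^2(\Omega_v)}\lesssim D+\delta\quad\text{for every node }v.
\end{equation}
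If $t=0$, every link moves both of its hinge points by $\lesssim\delta$. These points are at least a unit apart, so $\rho\lesssim\delta$ in this case.

\emph{Step 5: the alternative.}
Since $\rho$ is bounded, \eqref{pin} gives $\delta\lesssim d+h$. Choose an absolute constant $C_2$ so large that $d,h\le B^{-C_2}$ implies both that $\delta\le B^{-C_1}$ and that the left side of \eqref{near} is at most $s/100$. Take $\alpha_0\ge C_2$.

If $d>B^{-C_2}$, then $\rho\lesssim d$, and \eqref{H1} gives (A). Otherwise Step 4 provides a solution $t$. If $t\ne0$, we have (B). If $t=0$, then \eqref{pin} gives $\rho\le B^{C_3}(d+h\rho)$ with $C_3$ absolute. For $\alpha_0\ge C_3+1$ the last term can be absorbed. So $\rho\lesssim d$, and (A) follows again.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{main}(a)--(c)]
Let $\Phi$ have $n$ variables. For each clause $\Theta$ of $\Phi$, add to $S_n$ an edge $(m,z_\Theta)$ of label $1$. By Lemma \ref{logic}, the new system has a non-zero solution exactly when $\Phi$ is satisfiable. Build its body with the least admissible $B\ge L_0$, and with a fixed $\alpha\ge\alpha_0$ so large that $B^{2C_0+8}\le L^\eta$. This takes polynomial time. Recall that $h=16B/L$, and that $B$ exceeds the constants depending on $W$.

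If $w$ satisfies (A), then
$$D(w)^2\ge B^{-2C_0}h\|\nabla w\|_2^2\ge BL^{-1-\eta}\|\nabla w\|_2^2 .$$
If also $w\ne0$ and $\eps\le L^{-1-\eta}$, then $J_\eps(u_\eps+w)>J_\eps(u_\eps)$ by \eqref{low}. When $\Phi$ is unsatisfiable, (B) never occurs, which proves (a). For any $\Phi$, (B) is impossible when $\|w\|_2\le s/2$, which proves (c).

If $\Phi$ is satisfiable, take a solution $t\ne0$. Lemma \ref{soft} gives $\kappa\le CBh^3\le CB^4L^{-3}\le L^{-3+\eta}$. For $L^{-3+\eta}\le\eps\le\eps_0$, estimate \eqref{up} gives
$$J_\eps(u_\eps+w_t)-J_\eps(u_\eps)\le s^2(CBh^3-c\eps)\le-\tfrac c2B^{-4}\eps .$$
Since $0>J_\eps(u_\eps)\ge-CB^2\eps^2$, the right side is at most $L^{-\eta}\eps^{-1}J_\eps(u_\eps)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The number $\Lambda\in[L^{-6},1]$ is the least eigenvalue of a symmetric matrix of order at most $L^3$ with bounded integer entries. It can be found within a factor $2$ by $O(\log L)$ tests of positive definiteness. So \eqref{sandwich} gives the approximation algorithms. It also gives a scheme which needs no certificate: accept when $\eps$ is at most half the computed lower bound for $\eps^*$.

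For the remaining claims apply Theorem \ref{main} with $\eta/3$ in place of $\eta$ and with $L_0$ large. We may assume that $\eta$ is rational. The bounds for $\eps^*$ and $\kappa$ in (a) and (b) differ by the factor $L^{2-2\eta/3}>L^{2-\eta}$, which proves the first claim.

Let $\eps$ be a power of $2$ in $[L^{-3+\eta/3},2L^{-3+\eta/3}]$. If $\Phi$ is unsatisfiable, then $\eps\le L^{-2+\eta}\eps^*$. If $\Phi$ is satisfiable, then $u_\eps$ is not a minimizer. A scheme as in the second claim would thus put unsatisfiability in NP. Finally, $|\inf J_\eps|$ is at most $C\eps^2|\Omega|$ in the first case and at least $cL^{3-2\eta/3}\eps^2|\Omega|$ in the second, which proves the third claim.
\end{proof}

\begin{obe}
In Lemma \ref{stiff} the clamping serves only to make $g_0$ the identity. Without clamping, this can be arranged by composing $y$ with a rigid motion. Also, $w_t$ vanishes on part $0$ and, for $t\ne0$, turns some link by an angle comparable to $s$. Hence the optimal constant $C_\Omega$ in the rigidity estimate \eqref{FJM} is itself NP-hard to approximate within a factor $L^{2-\eta}$ on Lipschitz grid bodies.
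\end{obe}

\section{An unconditional bound for semidefinite duals}

In complementary energy principles such as those of \cite{GS,Bot}, the load enters the dual problem only through linear equilibrium constraints. We now treat all semidefinite programs with this feature. Let $\hat f=0$, let $\mathcal F$ be the space of body forces which are constant on each cell, and write $J_f$ for the functional \eqref{J}.

A \emph{semidefinite dual of size $r$} for $\Omega$ consists of an affine space $\mathcal X$ of symmetric $r\times r$ matrices and affine maps $\mathcal A:\mathcal X\to\mathcal F$ and $\ell:\mathcal X\to\R$ such that
\begin{equation}\label{weak}
J^*(f):=\sup\{\ell(X):X\in\mathcal X,\ X\succeq0,\ \mathcal A(X)=f\}\le\inf_UJ_f\qquad\text{for all }f\in\mathcal F.
\end{equation}
Here $\sup\emptyset=-\infty$. The data may depend on $\Omega$ and $W$ in any way, and need not be computable. By Schur complements, the definition allows the terms $-\tr(QS^{-1}Q^T)$, with $S$ positive definite, that appear in discretized complementary energies. It also includes sum-of-squares duals.

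A \emph{positive semidefinite factorization of size $r$} of a matrix $M$ is a representation $M_{ij}=\tr(X_iY_j)$ with $r\times r$ matrices $X_i,Y_j\succeq0$. Let $\Phi(\zeta)$ be the fraction of the clauses of $\Phi$ that $\zeta$ satisfies. Consider the matrix
$$M_n(\Phi,\zeta)=0.97-\Phi(\zeta).$$
Its columns are indexed by $\zeta\in\{0,1\}^n$, and its rows by the formulas in $n$ variables with $\max_\zeta\Phi(\zeta)\le0.9$. We use the following theorem of Lee, Raghavendra and Steurer \cite{LRS}: \emph{the least size of a positive semidefinite factorization of $M_n$ is not $O(n^p)$ for any $p$.} This is their lower bound for Max 3-Sat, with the thresholds $7/8<0.9<0.97<1$. It builds on the degree bounds of Grigoriev and Schoenebeck.

\begin{thm}\label{sdp}
Let $W$ satisfy {\rm(W1)} and {\rm(W2)}, and let $\eta\in(0,1)$. There are Lipschitz grid bodies $\Omega_n$, of resolutions $L_n\to\infty$, with the following property. Fix $p$, and choose for each $\Omega_n$ any semidefinite dual of size at most $L_n^p$. Then for infinitely many $n$ there is $f\in\mathcal F$ such that
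$$\mathrm{diam}(\Omega_n)\|f\|_\infty\le L_n^{-3+\eta}
\qquad\text{and}\qquad
J^*(f)\le L_n^{2-\eta}\inf_UJ_f<0 .$$
\end{thm}

\begin{proof}
Let $\Omega_n$ be the body of the system $S_n$, with the least admissible $B$ and a fixed large $\alpha=\alpha(\eta)\ge\alpha_0$. Then $L_n$ is bounded by a polynomial in $n$. For each node $v$, let $\chi_v$ be the indicator function of a unit lattice cube in its rail. For a row $\Phi$ of $M_n$, put
$$f_\Phi=h^3\Big(\frac1{|\Phi|}\sum_{\Theta\in\Phi}\chi_{z_\Theta}-0.93\,\chi_m\Big)e_2 .$$
This force has the required size when $\alpha$ is large. Write $\tau=sh^3$.

We first estimate the primal value. If $w$ satisfies (B), then Lemma \ref{logic} gives
$$\int_{\Omega_n}f_\Phi\cdot w\,dx\le(0.9-0.93+0.0193)\,\tau<0,$$
so $J_{f_\Phi}(w)>0$. If $w$ satisfies (A), then by (W1),
$$J_{f_\Phi}(w)\ge cD(w)^2-2B^{C_0}h^{5/2}D(w)\ge-CB^{2C_0}h^5 .$$
Since $f_\Phi\ne0$, a small multiple of a suitable smooth field has negative energy. Hence
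\begin{equation}\label{primal}
-CB^{2C_0}h^5\le\inf_UJ_{f_\Phi}<0 .
\end{equation}

Next, suppose that a dual of size $r$ satisfies $J^*(f_\Phi)>-0.03\,\tau$ for every row $\Phi$. We derive a factorization of $M_n$ by the usual argument for conic lifts \cite{GPT}. Let $\mathcal K=\{X\in\mathcal X:X\succeq0\}$. Choose $X_\Phi\in\mathcal K$ with $\mathcal A(X_\Phi)=f_\Phi$ and $\ell(X_\Phi)\ge-0.03\,\tau$.

For an assignment $\zeta$, let $w_\zeta$ be the field that Lemma \ref{soft} associates with the solution in the second part of Lemma \ref{logic}. Since $B$ is large,
$$\int_{\Omega_n}W(I+\nabla w_\zeta)\,dx\le CBs^2h^3\le0.01\,\tau,\qquad
\int_{\Omega_n}f_\Phi\cdot w_\zeta\,dx=(\Phi(\zeta)-0.93)\,\tau .$$
By \eqref{weak}, the affine function
$$a_\zeta(X)=0.01\,\tau-\int_{\Omega_n}\mathcal A(X)\cdot w_\zeta\,dx-\ell(X)$$
is non-negative on $\mathcal K$. The range of a matrix in the relative interior of $\mathcal K$ contains the range of every matrix in $\mathcal K$. After restriction to that subspace, Slater's condition holds. Semidefinite duality therefore provides $Y_\zeta\succeq0$ and $\beta_\zeta\ge0$ such that $a_\zeta(X)=\tr(XY_\zeta)+\beta_\zeta$ on $\mathcal K$. At $X=X_\Phi$ this reads
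$$\tau M_n(\Phi,\zeta)=\tr(X_\Phi Y_\zeta)+\beta_\zeta+\big(\ell(X_\Phi)+0.03\,\tau\big).$$
The last two terms are non-negative, and each depends on only one of the two indices. So $M_n$ has a positive semidefinite factorization of size $r+2$.

By \cite{LRS}, this cannot happen with $r\le L_n^p$ for all large $n$. Thus for infinitely many $n$ some row $\Phi$ has $J^*(f_\Phi)\le-0.03\,sh^3$. By \eqref{primal},
$$J^*(f_\Phi)\le cB^{-2C_0-2}h^{-2}\inf_UJ_{f_\Phi}.$$
Since $h=16B/L_n$ and $B\le L_n^{1/\alpha}$, the factor on the right is at least $L_n^{2-\eta}$ when $\alpha$ is large.
\end{proof}

\section{Conclusion}

For materials satisfying (W1) and (W2), a scalar eigenvalue certifies global minimality up to a fraction $cL^{-2}$ of the critical compression of any grid body. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently verifiable duality principle improves the exponent $2$, even under the constraint $|u_{i,j}|<1/8$ and for locally stable equilibria with very small strain. For semidefinite duals of polynomial size and variable body forces, a duality gap by a factor $L^{2-\eta}$ occurs unconditionally.

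These are worst-case statements, and our bodies have many handles. We do not know the approximation threshold for bodies homeomorphic to a ball. Nor do we claim that the exponents for the energy, in Corollary \ref{cor}(3) and Theorem \ref{sdp}, are optimal.

\end{document}
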